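\documentclass[runningheads]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{principle}{Principle}

\newcommand{\OBL}{\mathsf{O}}
\newcommand{\ToO}{\Rightarrow_{\OBL}}
\newcommand{\non}{\mathord{\sim}}
\newcommand{\dog}{\mathit{dog}}
\newcommand{\sign}{\mathit{sign}}
\newcommand{\yes}{\mathit{yes}}
\newcommand{\no}{\mathit{no}}
\newcommand{\FF}{\mathbb{F}}

\title{Pragmatic Oddity with Nested Conjunctive Obligations:
An Unconditional Lower Bound and an Exact Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Pragmatic Oddity with Nested Conjunctive Obligations}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A solution to the Pragmatic Oddity problem should detach the obligations that the
norms prescribe, aggregate independent obligations, and never produce a conjunctive
obligation that cannot be complied with. We formalise these three requirements and
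prove that, when conjunctive obligations may occur recursively in the premises of
norms, every logic that meets them is EXPTIME-hard. Hence no such logic runs in
polynomial time. No complexity-theoretic assumption is needed, and conflict-free
norms with binary conjunctions suffice. We then determine exactly how much slack
restores feasibility. Suppose that aggregation is required only for obligations
that survive every change of $\mu$ further facts, that compliance may involve
changing $\tau$ further facts, and that each conjunction has at most $w\geq 1$
conjuncts on which norms are conditional. For fixed integers $\mu$, $\tau$ and $w$,
a polynomial-time logic exists if and only if $\min(\mu,\tau)\geq w$. In that case
it can be given as a bottom-up extension of Defeasible Deontic Logic, with
exceptions, priorities and compensation chains.
\end{abstract}

\section{Introduction}
\label{sec:intro}

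Normative systems say what ought to be done, and also what ought to be done after
that has been neglected. Obligations of the second kind, called contrary-to-duty
obligations (CTDs), have been a test for deontic logics since Chisholm
\cite{chisholm}; see \cite{carmo} for a survey. One difficulty concerns the way a
CTD combines with the obligation whose violation triggers it. Prakken and Sergot
\cite{prakken} named it Pragmatic Oddity.

\begin{example}\label{ex:dog}
Dogs are forbidden, whoever keeps a dog must put up a sign, and a dog is kept. Both
$\OBL\neg\dog$ and $\OBL\sign$ are in force. Aggregation gives
$\OBL(\neg\dog\wedge\sign)$. Yet the two obligations can never be in force and
fulfilled together, since removing the dog also removes the duty to have a sign.
\end{example}

Rejecting aggregation altogether loses many harmless inferences
\cite{horty,goble}. Parent and van der Torre \cite{parent} therefore restrict it.
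Following them, Governatori and Rotolo \cite{jurix} and Governatori, Colombo Tosatto
and Rotolo \cite{source} extend Defeasible Deontic Logic \cite{permission} so that
obligations aggregate when none depends on the violation of another. They locate the
oddity in the impossibility of complying with the conjunction. A distinctive feature
of their language is that conjunctive obligations can be premises of further norms.
We summarise their programme in four principles.

\begin{principle}\label{pr:det}
In the absence of conflicts, an individual obligation is in force exactly when an
applicable norm prescribes it.
\end{principle}

\begin{principle}\label{pr:agg}
Obligations that remain in force whatever is done about them can be aggregated.
\end{principle}

\begin{principle}\label{pr:comp}
A conjunctive obligation can be complied with: its conjuncts are still obligatory
when they are made true.
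\end{principle}

\begin{principle}\label{pr:poly}
The obligations in force can be computed in polynomial time.
\end{principle}

The logic of \cite{jurix} tests independence by the order of the steps in a
derivation. The logic of \cite{source} tests it by deleting violations from the
theory, and a polynomial bound is reported for it. We will see that both can derive a
conjunctive obligation that cannot be complied with in any situation. The natural
question is whether a better test would satisfy all four principles.

We prove that none does. More precisely, this paper contributes the following.
\begin{itemize}
\item Every logic satisfying Principles~\ref{pr:det}--\ref{pr:comp}, as formalised in
  Definition~\ref{def:admissible}, is EXPTIME-hard, and so violates
  Principle~\ref{pr:poly}. The proof uses recursive but conflict-free norms with
  binary conjunctions. It assumes nothing about the proof theory or semantics of the
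  logic, and no unproved conjecture.
\item Principle~\ref{pr:agg} can be weakened by a \emph{margin} of $\mu$ facts, and
  Principle~\ref{pr:comp} by a \emph{tolerance} of $\tau$ facts. If each conjunction
  affects at most $w$ facts on which norms are conditional, then, for fixed $\mu$,
  $\tau$ and $w\geq1$, the four principles are compatible exactly when
  $\min(\mu,\tau)\geq w$.
\item At this threshold we construct a polynomial-time bottom-up Defeasible Deontic
  Logic with unrestricted nesting. It uses no slack on conjunctions that do not depend
  on other conjunctive obligations.
\item With no margin and unlimited tolerance, a polynomial-time logic for our
  conflict-free fragment exists if and only if $\mathrm{P}=\mathrm{NP}$.
\end{itemize}

The earlier complexity results in this area concern particular logics. Defeasible
Logic and its deontic extension without conjunctions take linear time
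\cite{maher,permission}, and bounds for input/output logics are given in
\cite{ciabattoni}. Likewise, the limitative results of Kjos-Hanssen \cite{kjos}
concern the particular axioms of Carmo and Jones. The closest technical precedent is
Bonner's theorem \cite{bonner} that rules with hypothetical insertions and deletions
have EXPTIME-complete data complexity; see also \cite{eiter} on nested
counterfactuals. From there we take the idea of simulating an alternating machine by
hypothetical updates. In our setting the logic is unknown, and the principles only
bound its behaviour from above and below. The simulation must therefore work while the
logic disturbs every update, and it may only write literals that are obligatory. We
correct the disturbances during the computation, in the spirit of von Neumann
\cite{neumann}.

The paper is organised as follows. Section~\ref{sec:ddl} recalls Defeasible Deontic
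Logic. Section~\ref{sec:admissible} formalises the principles and states the main
theorem, and Section~\ref{sec:examples} illustrates them. Section~\ref{sec:bottomup}
constructs the polynomial-time logic. Section~\ref{sec:complexity} proves the lower
bounds. Section~\ref{sec:summary} discusses the scope of the results.

\section{A Short Overview of Defeasible Deontic Logic}
\label{sec:ddl}

We use the language of \cite{source}. A (plain) \emph{literal} is an atom or its
negation, and $\non l$ is the complement of $l$. A \emph{conjunction} is a set $K$ of
at least two literals on distinct atoms. We write $\OBL K$, or
$\OBL(c_1\wedge\dots\wedge c_m)$, for the corresponding conjunctive obligation.

A \emph{rule} has a finite set of premises, each of the form $l$, $\OBL l$,
$\neg\OBL l$ or $\OBL K$. It is either a defeasible rule ($\Rightarrow$), which can
support its head, or a defeater ($\leadsto$), which cannot establish a conclusion on
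its own. It is \emph{prescriptive} if its arrow has the subscript $\OBL$, and
\emph{constitutive} otherwise. The head is a literal. In a prescriptive defeasible
rule it may also be a chain $c_1\otimes\dots\otimes c_m$, in which each element
compensates for the violation of the earlier ones. A superiority relation $>$ on the
rules settles conflicts.

Given a set $F$ of literals, the \emph{facts}, conclusions are tagged expressions.
The tags $+\partial l$ and $+\partial_\OBL l$ say that $l$ and $\OBL l$ are proved,
and $-\partial l$ and $-\partial_\OBL l$ say that they are refuted. Similarly,
$\pm\partial_\OBL K$ prove and refute $\OBL K$. The premise $\neg\OBL l$ is proved
when $\OBL l$ is refuted, and refuted when $\OBL l$ is proved. A rule is
\emph{applicable} if all its premises are proved, and \emph{discarded} if one is
refuted. For the element $c_j$ of a chain, $\OBL c_i$ and $\non c_i$ count as further
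premises for all $i<j$. The proof conditions are these.
\begin{itemize}
\item $+\partial_\OBL l$: some prescriptive defeasible rule for $l$ is applicable, and
  each prescriptive rule for $\non l$ is discarded or is weaker than an applicable
  prescriptive rule for $l$.
\item $-\partial_\OBL l$: each prescriptive defeasible rule for $l$ is discarded, or
  some prescriptive rule for $\non l$ is applicable and each stronger prescriptive
  rule for $l$ is discarded.
\item $+\partial l$: either $l\in F$, or $\non l\notin F$ and the first condition
  holds for constitutive rules.
\item $-\partial l$: $l\notin F$, and either $\non l\in F$ or the second condition
  holds for constitutive rules.
\end{itemize}
Each condition is monotone in the set of tags already obtained.

It remains to say when $+\partial_\OBL K$ holds. In \cite{jurix}, each conjunct must be
proved obligatory before the violation of any other conjunct appears in the
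derivation. In \cite{source}, each conjunct must be obligatory both in the theory and
in its \emph{reduct}, obtained by deleting the facts and rules for the complements of
the other conjuncts. We leave this part of the logic open.

\section{Admissible Logics for Pragmatic Oddity}
\label{sec:admissible}

\begin{definition}
A \emph{normative system} $R$ is a finite set of rules with a superiority relation. A
\emph{situation} is a consistent set of literals over the atoms of $R$. Under the
\emph{open reading} every such set is a situation. Under the \emph{closed reading} a
situation must contain $p$ or $\neg p$ for each atom $p$.
\end{definition}

The open reading is the usual one in Defeasible Logic, while the closed reading treats
situations as possible worlds. All our results hold under either. We write $F[K]$ for
the situation obtained from $F$ by adding the literals of $K$ and removing their
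complements. As in the complexity analysis of \cite{source}, we consider only the
conjunctions that occur in $R$.

\begin{definition}
An atom is a \emph{condition atom} of $R$ if it occurs in a plain premise or in a
non-final position of a chain. The \emph{width} of $R$ is the largest number of
condition atoms in one of its conjunctions. We write $M$ for the number of condition
atoms and $N$ for the size of $R$.

A situation $G$ is a \emph{$j$-variant} of $F$ for $K$ if $F$ and $G$ differ on at most
$j$ condition atoms that do not occur in $K$.
\end{definition}

The condition atoms are those whose truth values the norms inspect. A $0$-variant may
treat the conjuncts in any way, but it leaves all other relevant circumstances as they
are.

Logics disagree about conflicts, so we impose Principle~\ref{pr:det} only on systems in
which none can arise.

\begin{definition}
A normative system is \emph{simple} if:
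\begin{enumerate}
\item all rules are prescriptive defeasible rules with a single literal as head, and
  $>$ is empty;
\item any two rules with complementary heads have complementary premises, that is, $p$
  and $\neg p$, or $\OBL u$ and $\neg\OBL u$;
\item a premise $\neg\OBL u$ occurs only if $u$ is an atom, its only rule has the form
  $p\ToO u$ with $p$ an atom, and there is no rule for $\neg u$.
\end{enumerate}
\end{definition}

The third clause lets a norm say that $p$ is not among the facts. Our lower bounds use
it only under the open reading.

A \emph{logic} for a class of normative systems is any map that assigns to each system
in the class a relation $F\vdash\varphi$ between situations and obligations, individual
or conjunctive. We say that a premise $l$ \emph{holds} in $F$ if $l\in F$, that an
obligation $\varphi$ holds if $F\vdash\varphi$, and that $\neg\OBL u$ holds if
$F\nvdash\OBL u$. The complexity of the logic is that of deciding $F\vdash\varphi$,
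given $R$, $F$ and $\varphi$, on a multitape Turing machine.

\begin{definition}\label{def:admissible}
A logic is \emph{$(\mu,\tau)$-admissible} if the following hold for each system $R$ in
its class, each situation $F$, each literal $l$ and each conjunction $K$ of $R$.
\begin{description}
\item[Detachment.] If $R$ is simple, then $F\vdash\OBL l$ iff all the premises of some
  rule with head $l$ hold in $F$.
\item[Aggregation.] If $G\vdash\OBL c$ for all $c\in K$ and all $\mu$-variants $G$ of
  $F$ for $K$, then $F\vdash\OBL K$.
\item[Compliability.] If $F\vdash\OBL K$, then there is a $\tau$-variant $G$ of $F$ for
  $K$ such that $K\subseteq G$ and $G\vdash\OBL c$ for all $c\in K$.
\end{description}
We call $\mu$ the \emph{margin} and $\tau$ the \emph{tolerance}.
\end{definition}

Principles~\ref{pr:det}--\ref{pr:comp} are the case $\mu=\tau=0$. Increasing either
parameter weakens the requirements. A margin excuses the logic from aggregating
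obligations that are only precariously in force. A tolerance allows compliance to
involve some preparatory changes. Where neither requirement settles the matter, the
logic may do as it pleases. Notice that under the open reading the $0$-variants include
the situations obtained by deleting violating facts, as a reduct does. Aggregation
applies only if the obligations survive these deletions as well.

\begin{theorem}\label{thm:main}
Fix integers $w\geq1$ and $\mu,\tau\geq0$, and either reading.
\begin{enumerate}
\item If $\min(\mu,\tau)\geq w$, there is a polynomial-time $(\mu,\tau)$-admissible
  logic for all normative systems of width at most $w$.
\item If $\min(\mu,\tau)<w$, every $(\mu,\tau)$-admissible logic for the simple systems
  of width at most $w$ is EXPTIME-hard. Moreover, there is $\gamma>0$, depending only
  on $w$, $\mu$ and $\tau$, such that none can be decided in time
  $2^{\gamma M}N^{O(1)}$. Conjunctions of at most $w+1$ literals suffice.
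\end{enumerate}
\end{theorem}

Part~1 is proved in Section~\ref{sec:bottomup} and part~2 in
Section~\ref{sec:complexity}. Taking $w=1$ and $\mu=\tau=0$ gives the impossibility
announced above.

\begin{corollary}
No $(0,0)$-admissible logic runs in polynomial time, even on simple systems with binary
conjunctions.
\end{corollary}

\section{Examples of Aggregation Scenarios}
\label{sec:examples}

\paragraph{Contrary-to-duty.}
Example~\ref{ex:dog} is the simple system
\[
 {}\ToO\neg\dog \qquad\qquad \dog\ToO\sign .
\]
By Detachment, $\OBL\sign$ holds in no situation that contains $\neg\dog$. Thus
$\OBL(\neg\dog\wedge\sign)$ has no compliant situation of the kind that Compliability
asks for, whatever the tolerance.

\paragraph{Contrary-to-duty by Exception.}
The same regulation can be drafted as a general duty with an exemption:
\[
 {}\ToO\neg\dog \qquad\qquad {}\ToO\sign \qquad\qquad
 \neg\dog\leadsto_\OBL\neg\sign .
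\]
Let $\dog$ be a fact. The sequence $-\partial\neg\dog$, $+\partial_\OBL\sign$,
$+\partial_\OBL\neg\dog$ is a derivation in which no violation is proved, so the logic
of \cite{jurix} accepts $\OBL(\neg\dog\wedge\sign)$. So does the logic of
\cite{source}: deleting $\dog$ does not establish $\neg\dog$, and the defeater remains
discarded. However, $\OBL\sign$ is refuted in every situation containing $\neg\dog$.
Both logics therefore fail Compliability for every tolerance.

\paragraph{A Conjunction as a Hypothetical Question.}
Take the closed reading with $\mu=\tau=0$, and suppose that the rules concerning $a$ and
$h$ are
\[
 {}\ToO a \qquad\qquad \neg a\ToO h \qquad\qquad \OBL g\ToO h .
\]
This is close to the scenario that \cite{source} calls Pragmatic Un-pragmatic Oddity: a
CTD may also have a second source. If $\OBL g$ holds in the $0$-variants where $a$ is
true, Aggregation forces $\OBL(a\wedge h)$. If it holds in none of them, Compliability
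excludes $\OBL(a\wedge h)$. A norm with this premise thus asks whether $g$ would be
obligatory if $a$ were done, and every admissible logic must answer. Our lower bounds
iterate this pattern.

\paragraph{Giving Up One Requirement.}
On simple systems, any two of the three requirements can be met in polynomial time with
$\mu=\tau=0$. Without Compliability, aggregate freely. Without Aggregation, never
aggregate. Without Detachment, ignore the rules that have conjunctive premises, and
accept $\OBL K$ in $F$ when its conjuncts are obligatory in $F[K]$.

\section{A Bottom-up Construction}
\label{sec:bottomup}

We adapt the fixed-point construction of \cite{maher-gov,source}. To evaluate
$\OBL K$, we inspect a selected situation in which $K$ is fulfilled. The cost of the
logic depends on how many situations are reached by repeated selection.

The \emph{profile} of a situation is the list of the values it gives to the condition
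atoms. There are two possible values under the closed reading, and three (true, false,
undetermined) under the open one. We identify profiles with vectors in $\FF^M$, where
$\FF$ is the field with two or three elements, respectively. Distances are Hamming
distances. The profile $u[K]$ is obtained from $u$ by setting the condition atoms of $K$
as $K$ prescribes, and $u$ \emph{satisfies} $K$ if $u=u[K]$.

\begin{definition}
A \emph{selection} $\sigma$ assigns to each conjunction $K$ and profile $u$ a profile
$\sigma_K(u)$ that satisfies $K$, with $\sigma_K(u)=u$ whenever $u$ satisfies $K$. It
has \emph{slack} $j$ if $\sigma_K(u)$ and $u$ always differ on at most $j$ atoms
outside $K$.
\end{definition}

\begin{definition}[Extension Construction]\label{def:extension}
Given $R$ and $\sigma$, put $E_0(u)=\emptyset$ for every profile $u$. The set
$E_{n+1}(u)$ consists of $E_n(u)$ together with:
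\begin{enumerate}
\item the tags $\pm\partial_\OBL l$, and the tags $\pm\partial l$ for literals on
  condition atoms, whose proof conditions hold in $E_n(u)$ with the facts given by $u$;
\item $+\partial_\OBL K$, if $+\partial_\OBL c\in E_n(u)\cap E_n(\sigma_K(u))$ for all
  $c\in K$;
\item $-\partial_\OBL K$, if $-\partial_\OBL c\in E_n(u)\cup E_n(\sigma_K(u))$ for some
  $c\in K$.
\end{enumerate}
Let $E(u)=\bigcup_nE_n(u)$. In the \emph{logic of $\sigma$}, an obligation holds in a
situation with profile $u$ iff its positive tag belongs to $E(u)$.
\end{definition}

The proof conditions in item~1 mention no other plain tags or facts, so the definition
is well formed. All the conditions are monotone. A positive condition and its negative
counterpart can hold together only if some expression already has both signs. By
induction, no expression receives both signs in the same $E(u)$.

\begin{proposition}\label{prop:selection}
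The logic of a selection of slack $j$ is $(j,j)$-admissible. Moreover, $\OBL K$ itself
holds in the compliant situation provided for $K$.
\end{proposition}

\begin{proof}
Let $R$ be simple. There are no constitutive rules, so a plain premise is proved if it
is a fact and refuted otherwise. Consequently each premise $\neg\OBL u$ is proved if it
holds and refuted otherwise. If a rule for $l$ is applicable, every rule for $\non l$
has a premise complementary to one of its premises, and is discarded. Thus $\OBL l$ is
proved iff some rule for $l$ is applicable. This is Detachment.

Now let $R$ be arbitrary and let $F$ have profile $u$. Let $G$ have profile
$\sigma_K(u)$ and agree with $F[K]$ on the remaining atoms. Then $K\subseteq G$, and
both $F$ and $G$ are $j$-variants of $F$ for $K$. By item~2, $F\vdash\OBL K$ iff all
the conjuncts are obligatory in both $F$ and $G$. This gives Aggregation and
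Compliability. Since $\sigma_K(\sigma_K(u))=\sigma_K(u)$, it also shows that
$F\vdash\OBL K$ implies $G\vdash\OBL K$. \qed
\end{proof}

The \emph{exact} selection $\sigma_K(u)=u[K]$ has slack $0$, and there are at most
$3^M$ profiles. So the requirements are consistent, and the lower bound in
Theorem~\ref{thm:main} is tight up to the constant in the exponent.

\begin{corollary}
There is a $(0,0)$-admissible logic for all normative systems that can be decided in
time $2^{O(M)}N^{O(1)}$.
\end{corollary}

The exact selection is expensive because hypothetical changes accumulate. We would like
to undo the previous change before making the next. However, a logic sees only the
current situation, and cannot tell how it was reached. We therefore steer the situation
close to a word of an error-correcting code, after which the previous change can be
recovered by decoding. The next lemma is a form of Varshamov's greedy construction
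\cite{varshamov}.

\begin{lemma}\label{lem:code}
Fix $w\geq1$. In time polynomial in $M$ one can construct a parity-check matrix of a
code $\mathcal{C}\subseteq\FF^M$ such that distinct codewords are at distance at least
$2w+1$, and every vector is within distance $2w$ of a codeword. A nearest codeword can
be found in polynomial time.
\end{lemma}

\begin{proof}
Let $B$ be the set of vectors with at most $2w$ nonzero entries. It has polynomial
size. Let $t$ be least with $|\FF|^t>|B|$. Choose the $M$ columns of a matrix $H$ in
$\FF^t$ one at a time, so that none is a linear combination of at most $2w-1$ earlier
columns. There are at most $|B|$ such combinations, so this is possible. Then $Hx\neq0$
for every nonzero $x\in B$.

While some vector $y$ of the target space lies outside $H(B)$, compose $H$ with the
quotient by the line through $y$. The set $H(B)$ is closed under scalar multiplication,
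so it meets this line only in $0$. Hence $Hx\neq0$ still holds for nonzero $x\in B$.
After at most $t$ steps, $H(B)$ is the whole target space.

Let $\mathcal{C}$ be the kernel of $H$. Its minimum distance exceeds $2w$. For each $u$
there is $x\in B$ with $Hx=Hu$, and then $u-x\in\mathcal{C}$. All searches, including
the one for a lightest such $x$, range over sets of polynomial size. \qed
\end{proof}

Call a profile $u$ \emph{anchored} if it is within distance $w$ of a codeword. That
codeword is unique, and we denote it by $c(u)$.

Slack is unnecessary where there is no nesting. Say that an atom $p$ \emph{depends} on
the atoms and conjunctions occurring in the rules that have $p$ or $\neg p$ in their
head, and close this relation transitively. A conjunction is \emph{basic} if none of its
atoms depends on a conjunction.

\begin{definition}\label{def:anchoring}
For a system of width at most $w$, the \emph{anchoring selection} is given by the first
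of the following cases that applies.
\begin{enumerate}
\item If $K$ is basic or $u$ satisfies $K$, then $\sigma_K(u)=u[K]$.
\item If $u$ is anchored, then $\sigma_K(u)=c(u)[K]$.
\item Otherwise, let $c$ be the lexicographically first codeword nearest to $u[K]$, and
  let $\Delta$ be the set of positions outside $K$ where $u[K]$ and $c$ differ. Obtain
  $\sigma_K(u)$ from $u[K]$ by copying $c$ on the first $\min(w,|\Delta|)$ positions of
  $\Delta$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:poly}
For fixed $w$, the anchoring selection has slack $w$, and its logic can be decided in
polynomial time.
\end{proposition}

\begin{proof}
In each case the result satisfies $K$, and at most $w$ positions outside $K$ change.

In case~2 the result is anchored, with the same codeword as $u$, because $K$ has at most
$w$ condition atoms. In case~3 the result is anchored too. Indeed, if $|\Delta|\leq w$,
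it differs from $c$ only on condition atoms of $K$. If $|\Delta|>w$, we have removed $w$
of the at most $2w$ differences between $u[K]$ and $c$.

Let $u$ be the input profile and $m$ the number of conjunctions. Let $W$ consist of $u$,
the profiles $\sigma_K(u)$, and the profiles $c(v)[K']$ where $v=\sigma_K(u)$ is
anchored. Here $K$ and $K'$ range over the non-basic conjunctions. Then
$|W|\leq1+m+m^2$, and every member of $W$ other than $u$ is anchored. For anchored $v$
and non-basic $K'$ we have
\[
 \sigma_{K'}(v)\in\{v,\;c(v)[K']\}
 \qquad\text{and}\qquad c\bigl(c(v)[K']\bigr)=c(v).
\]
Hence $W$ is closed under $\sigma_{K'}$ for all non-basic $K'$.

For a basic $K$ and $v\in W$ we also need the tags of the conjuncts of $K$ at $v[K]$.
These depend on no conjunction, so they can be computed in polynomial time from the
proof conditions at $v[K]$ alone. Given them, Definition~\ref{def:extension} is a
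monotone iteration on polynomially many pairs of a profile in $W$ and a tag. It reaches
its fixed point in polynomial time. \qed
\end{proof}

Propositions~\ref{prop:selection} and \ref{prop:poly} prove part~1 of
Theorem~\ref{thm:main}, since a $(w,w)$-admissible logic is $(\mu,\tau)$-admissible for
all $\mu,\tau\geq w$.

\begin{example}
In the first two scenarios of Section~\ref{sec:examples}, the conjunction
$\neg\dog\wedge\sign$ is basic. The selected profile makes $\neg\dog$ a fact, and
$\OBL\sign$ is refuted there. Hence the conjunctive obligation is refuted in both
scenarios.
\end{example}

\section{Complexity}
\label{sec:complexity}

We now prove part~2 of Theorem~\ref{thm:main}. Fix $w$, $\mu$ and $\tau$, put
\[
 e=\min(\mu,\tau),\qquad k=\mu+\tau+1,\qquad b=2\mu+4w+1,
\]
and assume $e<w$. Fix any $(\mu,\tau)$-admissible logic.

The idea is to store the memory of a machine in the facts and to update it by
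conjunctive obligations. After an update, the slack lets the logic inspect a disturbed
situation. Disturbances of more than $e$ facts are available to only one of Aggregation
and Compliability, and can be neutralised by a fixed answer. Smaller ones must be
repaired. Since $w\geq e+1$, one conjunction can repair them and still advance the
computation.

\subsection{Programs}

A \emph{program} has Boolean registers and finitely many states. Each state carries one
instruction: accept; reject; test a register and go to $q_0$ or $q_1$ according to its
value; flip a register and go to $q'$; or branch, existentially or universally, to $q_0$
and $q_1$. A \emph{configuration} $(q,z)$ consists of a state and the contents of the
registers. We only consider initial configurations from which all computation paths are
finite. Acceptance is defined by induction, as for alternating machines.

By a theorem of Chandra, Kozen and Stockmeyer \cite{alternation}, for a polynomial
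$S(n)\geq n$, every language decidable in deterministic time $2^{O(S(n))}$ is accepted
by an alternating Turing machine in space $O(S(n))$. A counter of $O(S(n))$ bits makes
all its computation paths finite. Store the tapes in registers and the head positions in
the state. This turns an input of length $n$, in polynomial time, into a program with
$O(S(n))$ registers and an initial configuration that accepts iff the input is in the
language.

We add redundancy. Replace each register by $k$ copies, each test by a test of the first
copy, and each flip by $k$ consecutive flips. For a state $q$ of the new program, let
$o_q$ mark the copies already flipped in the current sequence of $k$ flips, with $o_q=0$
outside such sequences. Let $C_q$ be the set of vectors $z$ such that $z\oplus o_q$ is
constant on the copies of each original register. Then:
\begin{itemize}
\item every reachable configuration $(q,z)$ has $z\in C_q$;
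\item distinct elements of $C_q$ are at distance at least $k$;
\item membership in $C_q$ can be tested in polynomial time.
\end{itemize}
From now on, states and registers are those of the new program.

\subsection{Guards}

The \emph{bit vector} $v(F)$ of a situation has a $1$ at the condition atom $p$ iff
$p\in F$. Under the closed reading, let $\yes(p)$ and $\no(p)$ be the premises $p$ and
$\neg p$. Under the open reading, add a rule $p\ToO\hat p$ with $\hat p$ fresh, and let
them be $\OBL\hat p$ and $\neg\OBL\hat p$. In both cases the two premises are
complementary, and by Detachment they hold exactly when the bit of $p$ is $1$ and $0$,
respectively.

Given a Boolean circuit $\theta$ on bit vectors, take fresh atoms $g^0,g^1$ for each
gate $g$. For the input gate of $p$, add $\no(p)\ToO g^0$ and $\yes(p)\ToO g^1$. For a
gate $g$ that applies a function $f$ to gates $g_1$ and $g_2$, add
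\[
 \OBL g_1^{\,i},\ \OBL g_2^{\,j}\ToO g^{f(i,j)}\qquad(i,j\in\{0,1\}).
\]
By Detachment and induction on the circuit, $F\vdash\OBL g^i$ iff $g$ has value $i$ on
$v(F)$. We write $[\theta]$ for the premise $\OBL g^1$, where $g$ is the output gate, and
call it a \emph{guard}. Every polynomial-time property of bit vectors has a guard that
can be built in polynomial time.

For a set $T$ of literals on distinct condition atoms, $v[T]$ is obtained from the bit
vector $v$ by writing $1$ at $p$ for $p\in T$ and $0$ at $p$ for $\neg p\in T$. We say
that $v$ \emph{satisfies} $T$ if $v=v[T]$.

\subsection{Cells}

To write a literal, we need it to be obligatory throughout a neighbourhood of the current
situation. We must be able to flip a register again and again, yet $p$ and $\neg p$ may
never be obligatory together. The following device achieves this.

A \emph{cell} consists of two blocks $X$ and $Y$ of $2b$ atoms each. Given an assignment
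of bits to the cell, let $x$ be the number of ones in $X$ minus $b$, and define $y$
likewise from $Y$. Thus $-b\leq x,y\leq b$. For each of the $2^{4b}$ assignments, we add
rules whose premises $\yes(p)$ and $\no(p)$ describe that assignment. Their heads are:
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
 \text{for } p\in X: & p \text{ if } x+2y>0, & \neg p \text{ if } x+2y<0;\\[2pt]
 \text{for } p\in Y: & p \text{ if } y-2x>0, & \neg p \text{ if } y-2x<0.
\end{array}
\]
No other rule will have an atom of the cell in its head. Rules with complementary heads
come from different assignments, so they have complementary premises.

Fulfilling these obligations drives the point $(x,y)$ around the origin. An assignment is
\emph{safe} if $|x|+|y|\geq b-w$.

\begin{lemma}\label{lem:cell}
Let $1\leq j\leq w$, and let $\alpha$ be an assignment within distance $j$ of a safe one.
There is a set $T$ of $j$ literals on distinct atoms of the cell such that:
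\begin{enumerate}
\item $\alpha[T]$ is safe and differs from $\alpha$ in exactly $j$ positions;
\item each literal of $T$ is obligatory in every situation whose bits on the cell are
  within distance $\mu+w$ of $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replacing $(X,Y)$ by $Y$ and the complement of $X$ sends $(x,y)$ to $(y,-x)$. It
preserves safety and the table of obligations. We may therefore assume $x,y\geq0$. We
have
\[
 x+y\geq b-w-j\geq b-2w>2(\mu+w).
\]
Flipping one bit changes each of $x+2y$ and $y-2x$ by at most $2$.

Suppose first that $x\leq b-w$. Then $X$ has $b-x\geq w$ zeros. Let $T$ consist of $j$
atoms of $X$ whose bits are $0$. Since $x+2y>2(\mu+w)$, they remain obligatory within
distance $\mu+w$. Setting them to $1$ raises $x+y$ by $j$, to at least $b-w$.

Suppose now that $x>b-w$. The block $Y$ has $b+y\geq w$ ones. Let $T$ consist of the
negations of $j$ atoms of $Y$ whose bits are $1$. We have
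\[
 y-2x<b-2(b-w)=-(b-2w)<-2(\mu+w),
\]
so these literals remain obligatory within distance $\mu+w$. Writing them leaves
$x>b-w$, so the result is safe. \qed
\end{proof}

We use one cell for each register, and take the parity of the number of ones in the cell
as the value of the register. The atoms of the cells will be the only condition atoms.

\begin{definition}
A bit vector is \emph{clean for $z$} if every cell is safe and the parities of the cells
are the entries of $z$. It \emph{represents} $z$ if it is within distance $e$ of a vector
that is clean for $z$.
\end{definition}

We write $z^{(i)}$ for $z$ with register $i$ flipped.

\begin{lemma}\label{lem:step}
\begin{enumerate}
\item Let $v$ be within distance $\max(\mu,\tau)$ of a vector that is clean for
  $z\in C_q$. Then $v$ represents no element of $C_q$ other than $z$.
\item Let $v$ represent $z$, and let $i$ be a register. There is a nonempty set $T$ of at
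  most $w$ literals on distinct atoms such that $v[T]$ is clean for $z^{(i)}$, and each
  literal of $T$ is obligatory in every situation whose bit vector is within distance
  $\mu+w$ of $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Flipping one bit changes one parity. If $v$ in part~1 represents $z'\in C_q$, then $z$
and $z'$ are at distance at most $\max(\mu,\tau)+e=\mu+\tau<k$. Hence $z=z'$.

For part~2, choose a vector that is clean for $z$ and within distance $e$ of $v$. Let it
differ from $v$ in $d_a$ positions of cell $a$. Put $j_i=d_i+1$, and $j_a=d_a$ for
$a\neq i$. Then $1\leq\sum_aj_a\leq e+1\leq w$. Apply Lemma~\ref{lem:cell} with $j=j_a$
to each cell with $j_a\geq1$, and let $T$ be the union of the resulting sets. The cells
with $j_a=0$ are already safe, so all cells of $v[T]$ are safe. Relative to the clean
vector, cell $a$ has undergone $d_a+j_a$ flips. This number is odd exactly when $a=i$.
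\qed
\end{proof}

\subsection{The Simulation}

Take a fresh atom $q$ for each state $q$. Besides the rules of the cells and guards, the
normative system has the following rules. In the guards, $v$ stands for the bit vector of
the situation.
\begin{itemize}
\item An accepting state has the rule ${}\ToO q$. A rejecting state has no rule.
\item An existential state has $\OBL q_0\ToO q$ and $\OBL q_1\ToO q$.
\item A universal state has $\OBL q_0,\OBL q_1\ToO q$.
\item A state that tests register $i$ has, for $j=0,1$, the rule
  \[
   [\,v\text{ represents some }z\in C_q\text{ with }z_i=j\,],\ \OBL q_j\ToO q .
  \]
\end{itemize}
Finally, let $q$ flip register $i$ and go to $q'$. For every nonempty set $T$ of at most
$w$ literals on distinct atoms of the cells, take a fresh atom $h=h_{q,T}$. Let
$\theta_{q,T}$ say that $v$ represents some $z\in C_q$ such that $v[T]$ is clean for
$z^{(i)}$. Add the rules
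\begin{align}
 [\theta_{q,T}],\ \OBL(T\cup\{h\}) &\ToO q \label{eq:move}\\
 [\,v\text{ does not satisfy }T\,] &\ToO h \label{eq:ctd}\\
 [\,v\text{ represents some element of }C_{q'}\,],\ \OBL q' &\ToO h \label{eq:next}
\end{align}
and, only if $\mu>\tau$, the rule
\begin{equation}
 [\,v\text{ represents no element of }C_{q'}\,]\ToO h . \label{eq:junk}
\end{equation}

The guards are polynomial-time properties, since the vectors within the fixed distance
$e$ of $v$ can be enumerated. There are polynomially many sets $T$. So the system can be
built in polynomial time. It is simple, because atoms outside the cells occur only
positively in heads. Its conjunctions have at most $w+1$ literals, and its width is at
most $w$, because $h$ is not a condition atom. The number $M$ is $4b$ times the number of
registers.

\begin{proposition}\label{prop:simulation}
Let $(q,z)$ be a reachable configuration, and let $F$ be any situation such that $v(F)$
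represents $z$. Then $F\vdash\OBL q$ iff $(q,z)$ accepts.
\end{proposition}

\begin{proof}
We use induction on the height of the computation tree of $(q,z)$. For accepting,
rejecting and branching states, the claim follows from Detachment and the inductive
hypothesis. The same holds for tests, since by Lemma~\ref{lem:step}(1) the vector $v(F)$
represents no element of $C_q$ other than $z$.

Let $q$ flip register $i$ and go to $q'$, and put $z'=z^{(i)}$. Then $(q',z')$ is
reachable, so $z'\in C_{q'}$, and it accepts iff $(q,z)$ does.

\emph{Suppose that $(q',z')$ accepts.} Take $T$ from Lemma~\ref{lem:step}(2) for
$v=v(F)$, and put $h=h_{q,T}$ and $K=T\cup\{h\}$. Let $G$ be any $\mu$-variant of $F$ for
$K$. Then $v(G)$ is within distance $\mu+w$ of $v(F)$, so each literal of $T$ is
obligatory in $G$. We show that $G\vdash\OBL h$ as well.

If $v(G)$ does not satisfy $T$, rule \eqref{eq:ctd} applies. Otherwise $v(G)$ is within
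distance $\mu$ of $v(F)[T]$, which is clean for $z'$. There are two cases.
\begin{itemize}
\item If $v(G)$ represents $z'$, the inductive hypothesis gives $G\vdash\OBL q'$, and
  rule \eqref{eq:next} applies.
\item If it does not, then $\mu>e$, so $\mu>\tau$ and rule \eqref{eq:junk} is present. By
  Lemma~\ref{lem:step}(1), $v(G)$ represents no element of $C_{q'}$, so that rule
  applies.
\end{itemize}
All the conjuncts of $K$ are thus obligatory in all $\mu$-variants. Aggregation gives
$F\vdash\OBL K$. The guard of rule \eqref{eq:move} holds in $F$, so $F\vdash\OBL q$.

\emph{Suppose that $F\vdash\OBL q$.} By Detachment, the premises of rule \eqref{eq:move}
hold in $F$ for some $T$. The only element of $C_q$ that $v(F)$ represents is $z$, so
$v(F)[T]$ is clean for $z'$. Compliability gives a situation $G$ such that
$G\vdash\OBL h_{q,T}$, the vector $v(G)$ satisfies $T$, and $v(G)$ is within distance
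$\tau$ of $v(F)[T]$.

By Detachment, the premises of some rule for $h_{q,T}$ hold in $G$. This is not rule
\eqref{eq:ctd}. Nor is it rule \eqref{eq:junk}: if that rule is present, then $\tau=e$,
and so $v(G)$ represents $z'$. Hence it is rule \eqref{eq:next}. Thus $G\vdash\OBL q'$,
and $v(G)$ represents an element of $C_{q'}$, which is $z'$ by Lemma~\ref{lem:step}(1).
By the inductive hypothesis, $(q',z')$ accepts. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}, part 2]
Safe assignments of both parities exist: fill $X$ with ones and choose $Y$ freely. So we
can write down a situation whose bit vector is clean for the initial contents of the
registers. Proposition~\ref{prop:simulation} then gives a polynomial-time reduction from
any language in EXPTIME to the logic.

By the time hierarchy theorem \cite{hierarchy}, some language is decidable in time
$2^{O(n)}$ but not in time $O(2^n)$. For this language the program has $O(n)$ registers.
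Hence $M\leq an$ for a constant $a$ depending only on $w$, $\mu$ and $\tau$, and $N$ is
polynomial in $n$. Put $\gamma=1/(2a)$. An algorithm running in time
$2^{\gamma M}N^{O(1)}$ would decide the language in time $2^{n/2}n^{O(1)}$, a
contradiction. \qed
\end{proof}

The hardness does not come from norms that are impossible to obey. If each cell has
$x=y=0$ and all other atoms are true, every individual obligation in force is fulfilled.

\subsection{Unlimited Tolerance}

The weakest form of Compliability, $\tau=\infty$, asks only that the conjuncts be
obligatory and fulfilled in some situation. Even this has a cost, and the cost arises
without recursion, that is, in systems where no obligation contributes directly or
indirectly to a premise of its own rules.

\begin{proposition}\label{prop:np}
Every $(0,\infty)$-admissible logic for simple systems is NP-hard, even on systems of
width $1$ without recursion. There is such a logic in NP. Hence a polynomial-time one
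exists iff $\mathrm{P}=\mathrm{NP}$.
\end{proposition}

\begin{proof}
Given a Boolean formula $\psi(p_1,\dots,p_n)$, take the rule $[\psi]\ToO g_{n+1}$ and,
for $1\leq i\leq n$, the rules
\begin{gather*}
 {}\ToO p_i \qquad \no(p_i)\ToO h_i \qquad \OBL g_{i+1}\ToO h_i\\
 \OBL g_{i+1}\ToO g_i \qquad \OBL(p_i\wedge h_i)\ToO g_i .
\end{gather*}
Suppose that $\psi$ is unsatisfiable. Then $\OBL g_{n+1}$ holds nowhere. If
$\OBL g_{i+1}$ holds nowhere, then $\OBL h_i$ holds in no situation containing $p_i$. By
Compliability, $\OBL(p_i\wedge h_i)$ holds nowhere, and so $\OBL g_i$ holds nowhere. Thus
$\OBL g_1$ holds nowhere.

Suppose that $(\alpha_1,\dots,\alpha_n)$ satisfies $\psi$. We show by downward induction
that $\OBL g_i$ holds in every situation with bit vector
$(\alpha_1,\dots,\alpha_{i-1},0,\dots,0)$. This is clear for $i=n+1$. If $\alpha_i=0$,
use $\OBL g_{i+1}\ToO g_i$. If $\alpha_i=1$, then in each $0$-variant for
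$p_i\wedge h_i$ either $\no(p_i)$ or $\OBL g_{i+1}$ holds. So $p_i$ and $h_i$ are
obligatory in all these variants, and Aggregation and Detachment give $\OBL g_i$. Hence
$\psi$ is satisfiable iff $\OBL g_1$ holds when all atoms are false.

For the upper bound, let $\Lambda$ be a set of conjunctions. Let $\vdash_\Lambda$ be the
least relation closed under the rules and under unrestricted aggregation of the members
of $\Lambda$, with the premises $\neg\OBL u$ read off the facts. It is monotone in
$\Lambda$ and can be evaluated in polynomial time. Let $\Lambda^*$ be the least $\Lambda$
that contains $K$ whenever, in some situation $G\supseteq K$, we have
$G\vdash_\Lambda\OBL c$ for all $c\in K$.

The relation $\vdash_{\Lambda^*}$ satisfies Detachment and Compliability by construction.
It satisfies Aggregation because $F$ and $F[K]$ are $0$-variants of $F$. To verify
$F\vdash_{\Lambda^*}\varphi$, guess a sequence of distinct conjunctions, each with a
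situation that justifies it from the earlier ones, and derive $\varphi$ using those
conjunctions. This is an NP procedure. \qed
\end{proof}

\section{Summary and Discussion}
\label{sec:summary}

We have shown that detachment, aggregation of independent obligations and the possibility
of compliance, as formalised here, cannot be combined in polynomial time once conjunctive
obligations may occur recursively in the premises of norms. The result applies to every
logic with these properties, so no refinement of derivations or reducts can avoid it. For
fixed width $w$, feasibility returns exactly when both the margin and the tolerance reach
$w$. The two directions have a common explanation. With slack $w$, a logic can undo each
hypothetical act of compliance before it considers the next. With less, the norms can
write information faster than the logic can erase it.

The results have limits. Detachment describes rule-based logics such as Defeasible
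Deontic Logic, and logics that derive individual obligations by other means need not
satisfy it. The unconditional bound uses recursion; without recursion we have proved
NP-hardness, for margin $0$. The anchoring logic is exact on basic conjunctions, but its
verdicts on the others can depend on the chosen code, and it need not aggregate
obligations that rest on only a few facts. It shows where the threshold lies, and we do
not claim that these borderline verdicts are the ones a lawyer would give.

Two questions remain. The first is whether the threshold can be attained by a logic that
is invariant under renaming of atoms. The second is which restrictions on the drafting of
norms, short of bounding the depth of nesting, make the exact selection feasible for
actual legislation.

\end{document}
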